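# Optimal complexity of noisy convex black box optimization in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many noisy function values are needed to minimize a smooth convex function in high dimensions. Let $n$ be the dimension, $L$ the Lipschitz constant of the gradient, $R$ a bound on the norm of a minimizer, $\varepsilon$ the accuracy, and $K=LR^2/\varepsilon$. For independent noise uniform on $[-\omega,\omega]$, the answer is $U=n^{3/2}K\omega/\varepsilon$. For Gaussian noise of variance $\omega^2$, it is $U=n^{3/2}K\omega/\varepsilon+n^2K\omega^2/\varepsilon^2$. Both are optimal among all randomized solvers, up to polylogarithmic factors, if $K\le\sqrt n$ or $U\le n^2$. We assume that $n$ and $K$ exceed an absolute constant, that $U$ is at least the noiseless cost, and that $\omega\sqrt n/\varepsilon\le e^{n/50}$. The results extend to strongly convex functions, with $K$ capped at the condition number. The main new tool is a multiscale random field that makes the objective itself act as noise.

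**Keywords** Noisy black box optimization · convex optimization · complexity bounds · uniform noise · Gaussian random fields

**AMS Subject Classification:** 90C56, 90C25, 90C60.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is smooth and convex and only noisy values $\tilde f(x)$ are available.

Kimiaei [10] analyzes a line search along random directions for noise bounded by $\omega$. The stated limit accuracy is of order $\sqrt{n\omega}$ in the convex case and $n\omega$ in the strongly convex case. That paper compares many solvers under uniform random noise and recommends solvers by dimension and noise level. It argues that full quadratic models, which need about $n^2/2$ values, are unaffordable in high dimensions.

This raises a question that experiments cannot settle. Given the dimension and the noise level, can any solver do substantially better than differences along random directions? We prove that it cannot, up to polylogarithmic factors, in the range specified in Section 1.3.

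### 1.1 Related work

Three groups of results are relevant:

• **Random direction methods.** See Nesterov & Spokoiny [12] for exact values, and Saha & Tewari [14], Bach & Perchet [4], and Akhavan et al. [3] for noisy ones.

• **Lower bounds with noise.** See Shamir [15], [3], Hu et al. [8], and Rajaraman [13]. Higher-order smoothness is treated by Loginov et al. [11] and Zhang et al. [17].

• **Lower bounds without noise.** See Dorn et al. [6] for smooth functions and Kerger [9] for Lipschitz functions.

### 1.2 Known complexity bounds

We use the following assumptions.

(A1) The gradient of $f$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex with $\mu\ge0$. The convex case is $\mu=0$.

(A2) There is a minimizer $\widehat x$ with $\|\widehat x\|\le R$.

(A3) Each call returns $\tilde f(x)=f(x)+\xi$, where $\xi$ is a fresh independent draw from a fixed law.

A **solver** may be randomized and adaptive, may query anywhere in $\mathbb R^n$, and knows all parameters and the noise law. The **complexity** $N_\varepsilon$ is the least positive budget with which some solver achieves $f(x_{\rm out})-f(\widehat x)\le\varepsilon$ with probability at least $3/4$, for every $f$ satisfying (A1) and (A2).

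**Uniform noise** means the uniform law on $[-\omega,\omega]$, and **Gaussian noise** means $\mathcal N(0,\omega^2)$, with $\omega>0$. Both are examples of **unimodal noise**, by which we mean a density bounded by $1/(2\omega)$ whose superlevel sets are intervals. Put

$$K:=\min\Big\{\frac{LR^2}{\varepsilon},\frac L\mu\Big\},\qquad s:=\frac{\omega\sqrt n}{\varepsilon},$$

$$\Lambda:=\log\big(nK(1+s)\big),\qquad N_0:=n\sqrt K\,\log\Big(2+\frac{\mu R^2}{\varepsilon}\Big).$$

The letters $c,C$ denote positive absolute constants that may change between occurrences.

• Without noise, accelerated random search costs $\mathcal O(N_0)$ evaluations [12].

• For Gaussian noise with large $s$, gradient estimates give bounds of order $Kns^2$ [3,4,14]. The lower bounds in [3,15] have order $ns^2$, which leaves a factor $K$ open.

• Hu et al. [8] show that the resulting rate $\varepsilon^{-3}$ is optimal for methods that rely only on the bias and variance of a gradient estimate. This does not cover all solvers. For fixed $n$, the rate $\varepsilon^{-2}$ is attainable up to logarithms [2].

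• For Lipschitz convex functions and Gaussian noise, [13] gives a lower bound of order $n^{5/2}\varepsilon^{-2}$ up to logarithms. We quote this preprint from memory, and no proof below depends on it.

• The lower bounds in [3] require the squared Hellinger distance between the noise law and its shifts to be quadratic in the shift. This fails for uniform noise.

### 1.3 An overview of our results

Define

$$U:=\begin{cases}Kns&\text{for uniform noise},\\ Kn(s+s^2)&\text{for Gaussian noise}.\end{cases}\tag{2}$$

Suppose that $n,K\ge C$, that $s\le e^{n/50}$, and that $U\ge N_0$. We prove

$$\Lambda^{-C}\,U\le N_\varepsilon\le C\,U\qquad\text{if }K\le\sqrt n\ \text{ or }\ U\le n^2.\tag{3}$$

For Gaussian noise with $s\ge1$ and $K\le\sqrt n$, the factor $\Lambda^{-C}$ can be replaced by a constant.

**Ideas taken from earlier work:**

(i) The upper bound combines the gradient estimate analyzed in [3] with acceleration under a growth condition, as in Vaswani et al. [16]. We include it for completeness.

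(ii) Hiding the objective in a tube around the graph of a random matrix is the idea of [13], which also uses Fisher information. Our bound $Kns^2$ is a counterpart of that result for smooth and strongly convex functions.

**New ingredients:**

(i) The tube alone does not give the bound $Kns$, because small or uniform noise permits accurate differences. We add a random **mask** with fluctuations at many length scales, while preserving smoothness and convexity.

(ii) We prove that the mask can imitate any Lipschitz signal on any finite set of queries. The cost is proportional to the square root of the precision of each query.

(iii) We decompose unimodal noise into smooth components. A Cramér–Rao argument then applies even though uniform noise has infinite Fisher information.

Section 2 proves the upper bound. Section 3 constructs the hard problems, and Section 4 proves the lower bounds. Section 5 deduces (3).

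## 2 Search direction and a basic method

Assume that the noise has variance at most $\omega^2$. Let $h(x)$ be the average of $f$ over the ball of radius $r$ about $x$. Then $h$ is convex, its gradient is $L$-Lipschitz, and $f\le h\le f+Lr^2/2$. For $p$ uniform on the unit sphere, define

$$G(x):=\frac n{2r}\big(\tilde f(x+rp)-\tilde f(x-rp)\big)p.$$

**Proposition 1** *Let $n\ge2$, $r^2=\varepsilon\min\{s,1\}/L$, and $v:=17nL\varepsilon\max\{s,s^2\}$. Then*

$$\mathbf E\,G(x)=\nabla h(x),\qquad \mathbf E\|G(x)\|^2\le4n\|\nabla h(x)\|^2+v.$$

*Proof* The first identity follows from the divergence theorem. The function $p\mapsto f(x+rp)-f(x-rp)$ has mean zero, and its gradient has norm at most $2r(\|\nabla h(x)\|+2Lr)$. The Poincaré inequality on the sphere has constant $1/(n-1)$, so

$$\mathbf E\|G(x)\|^2\le4n\|\nabla h(x)\|^2+16nL^2r^2+\frac{n^2\omega^2}{2r^2}.$$

Inserting $r$ gives the claim. □

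**Algorithm 1** Given $m$ and $y^0=z^0$, put

$$\gamma:=\min\Big\{\frac1{32n^2L},\frac R{\sqrt{vm^3}}\Big\},\quad a_k:=\gamma(k+1),\quad A_k:=\frac{\gamma k(k+1)}2,\quad\eta_k:=\frac{4na_k^2}{A_{k+1}}.$$

For $k=0,\dots,m-1$, compute

$$x^k:=\frac{A_ky^k+a_kz^k}{A_{k+1}},\quad G^k:=G(x^k),\quad y^{k+1}:=x^k-\eta_kG^k,\quad z^{k+1}:=z^k-a_kG^k.$$

Return $y^m$.

**Theorem 1** *Let $n\ge2$ and $K\ge1$.*

*(i) If the noise has variance at most $\omega^2$, then $N_\varepsilon\le C\big(N_0+Kn(s+s^2)\big)$.*

*(ii) For uniform noise, $N_\varepsilon\le C(N_0+Kns)$.*

*Proof* Put $E_k:=A_k(h(y^k)-h(\widehat x))+\frac12\|z^k-\widehat x\|^2$. Conditionally on the past, convexity and smoothness give

$$\mathbf E\,E_{k+1}-E_k\le-A_{k+1}\eta_k\|\nabla h(x^k)\|^2+\tfrac12(A_{k+1}L\eta_k^2+a_k^2)\,\mathbf E\|G^k\|^2.$$

Since $A_{k+1}L\eta_k^2\le a_k^2$, the right side is at most $a_k^2v$. If $\mathbf E\|z^0-\widehat x\|^2\le R^2$, summation yields

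$$\mathbf Ef(y^m)-f(\widehat x)\le\frac{32n^2LR^2}{m^2}+3R\sqrt{\frac vm}+\frac\varepsilon2.$$

With $K':=LR^2/\varepsilon$, an expected error of $\varepsilon$ therefore costs $\mathcal O(n\sqrt{K'}+K'n(s+s^2))$ evaluations.

For uniform noise with $s>1$, repeat each call $\lceil2s\rceil$ times and keep the smallest answer. Its variance is at most $4\omega^2/\lceil 2s\rceil^2\le\varepsilon^2/n$, and its bias cancels in $G$. Hence uniform noise costs $\mathcal O(n\sqrt{K'}+K'ns)$ for every $s$.

If $\mu R^2\le\varepsilon$, run the method once from $0$ with accuracy $\varepsilon/4$. Otherwise restart it with $R_j^2=2^{-j}R^2$ and $\varepsilon_j=\mu R_j^2/4$, ending with the first run that has $\varepsilon_j\le\varepsilon/4$. Strong convexity supplies the distance bound for each next run. Every run has $K'=4K$, and the noise terms form geometric series. Markov's inequality completes the proof. □

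## 3 A random family of convex problems

Let $d:=\lfloor n/2\rfloor$ exceed a large absolute constant. We will twice use the small ball estimate

$$\Pr(\|g-a\|\le1/4)\le e^{-0.9m}\qquad\text{for }g\sim\mathcal N(0,I_m/m),\ a\in\mathbb R^m.\tag{4}$$

It follows from Anderson's inequality and the bound $\Pr(\|g\|^2\le t)\le(te^{1-t})^{m/2}$ for $t<1$.

### 3.1 The mask

Fix an integer $q\ge3$ and put $\ell_j:=q^{-j}$. Let $U_0,U_1,\dots$ be independent, with $U_j$ uniform on $\ell_j[-\frac12,\frac12]^q$, and put $S_j:=\sum_{i\ge j}U_i$.

Let $\Phi$ be the density of $S_0$, so that $S_j$ has density $\ell_j^{-q}\Phi(\cdot/\ell_j)$. This classical infinite convolution is even and smooth. Its support has volume $(q/(q-1))^q\le4$.

Moreover, $\Phi$ is a product of one-dimensional densities $\varphi$ with $0\le\varphi\le1$. Placing one derivative on each of the convolution factors $1,\dots,m$ gives $\|\varphi^{(m)}\|_\infty\le\prod_{j=1}^m2q^j$. Thus all partial derivatives of $\Phi$ of order at most six are bounded by $q^C$.

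Let $\Pi$ be a $q\times d$ matrix with independent $\mathcal N(0,1/q)$ entries, as in the Johnson–Lindenstrauss lemma. Let $\mathcal H$ be the direct sum, over $j=0,\dots,q$, of the spaces $L^2(\operatorname{law}(\Pi)\otimes dt)$ with $t\in\mathbb R^q$. For $y\in\mathbb R^d$ define $Z(y)\in\mathcal H$ by

$$Z(y)_j(\Pi,t):=\alpha_j\,\Phi(\Pi y/\ell_j-t),\qquad\alpha_j:=\beta\ell_j^2/\sqrt d.$$

The **mask** $M$ is the centered Gaussian field with covariance $\langle Z(y),Z(y')\rangle$. This covariance is smooth, so $M$ has a smooth version [1]. Write $\|M\|_*$ for the maximum of $|M|$, $\|\nabla M\|$, and the operator norm $\|\nabla^2M\|$ over $\|y\|\le2$.

**Proposition 2** *If $\beta=q^{-C}$ with $C$ large enough, then $\mathbf E\|M\|_*^2\le10^{-3}$.*

*Proof* In law, $M(y)=\sum_j\alpha_jM_j(y/\ell_j)$, where the $M_j$ are independent fields with covariance $\mathbf E_\Pi(\Phi*\Phi)(\Pi(y-y'))$. The derivatives of this covariance along unit vectors, up to order six, are bounded by $q^C$.

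Hence, for $m\le2$ and unit $v$, the process $\partial_v^mM_j(y)$ has standard deviation at most $q^C$. Its increments have standard deviation at most $q^C(\|y-y'\|+\|v-v'\|)$.

The set $\{(y,v):\|y\|\le2/\ell_j,\ \|v\|=1\}$ has a $\delta$-net of size $(C/(\delta\ell_j))^{2d}$ for $\delta\le1$. By Dudley's bound and Gaussian concentration [5], the supremum of $|\partial_v^mM_j|$ over this set has $L^2$ norm at most $q^C\sqrt{d\log(4/\ell_j)}$. Therefore

$$(\mathbf E\|M\|_*^2)^{1/2}\le\sum_{j=0}^q\alpha_j\ell_j^{-2}q^C\sqrt{d\log(4/\ell_j)}\le\beta q^{C'}.\qquad\square$$

We fix this $\beta$. The next result is the central estimate. The trivial choice $T=0$ has a cost of order $\sum_iw_i$, and the mask replaces $w_i$ by $\sqrt{dw_i}$.

**Proposition 3** *Let $N^2e^{-0.9q}\le\frac12$. Suppose that $y_i,b_i\in\mathbb R^d$ and $w_i\in[0,q^{4q}]$, for $i=1,\dots,N$, satisfy*

$$\|b_i\|\le8,\qquad\|b_i-b_k\|\le4\|y_i-y_k\|.$$

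*Then there is a linear map $T:\mathcal H\to\mathbb R^d$ with*

$$\|T\|_{\rm HS}^2+\sum_iw_i\|TZ(y_i)-b_i\|^2\le q^C\sum_i\sqrt{dw_i},\tag{5}$$

*where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.*

*Proof* Let $\mathcal A$ be the event that $\|\Pi(y_i-y_k)\|\ge\frac14\|y_i-y_k\|$ for all $i,k$. By (4), $\Pr(\mathcal A)\ge\frac12$.

Fix $\Pi\in\mathcal A$. For $t\in\mathbb R^q$ put $B(t):=b_k$, where $k$ is the least index for which $\Pi y_k$ is nearest to $t$. For every $i$,

$$\|B(t)-b_i\|\le16\|\Pi y_k-\Pi y_i\|\le32\|t-\Pi y_i\|.\tag{6}$$

Put $D_0:=B$ and $D_j(t):=B(t)-\mathbf E_UB(t+U_{j-1})$ for $j\ge1$. Since $S_{j-1}=U_{j-1}+S_j$,

$$\sum_{j=0}^m\mathbf E_UD_j(t+S_j)=\mathbf E_UB(t+S_m).\tag{7}$$

Let $m_i$ be the largest $j\ge0$ with $w_i\ell_j^4\ge d$, or $-1$ if there is none. Then $m_i<q$, and

$$w_i\ell_{m_i}^2\le q^2\sqrt{dw_i},\qquad d\,\ell_{m_i}^{-2}\le\sqrt{dw_i}\ \text{ if }m_i\ge0.\tag{8}$$

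Let $\Omega_j$ be the union of the sets $\Pi y_i+\operatorname{supp}S_j$ over all $i$ with $m_i\ge j$, and put $\widetilde D_j:=D_j1_{\Omega_j}$. By (6), and by $\|B\|\le8$ when $j=0$,

$$\sup_t\|\widetilde D_j(t)\|\le C\sqrt q\,\ell_{j-1},\qquad\operatorname{vol}(\Omega_j/\ell_j)\le4\,\#\{i:m_i\ge j\}.\tag{9}$$

For $\zeta\in\mathcal H$ define

$$T\zeta:=\mathbf E_\Pi\Big[\sum_{j=0}^q\alpha_j^{-1}\int\widetilde D_j(\ell_jt)\,\zeta_j(\Pi,t)\,dt\ \Big|\ \mathcal A\Big].$$

Then $TZ(y_i)$ is the average over $\Pi\in\mathcal A$ of $\sum_j\mathbf E_U\widetilde D_j(\Pi y_i+S_j)$.

In the terms with $j\le m_i$, the truncation has no effect. By (6) and (7), their sum is within $C\sqrt q\,\ell_{m_i}$ of $b_i$. This also holds for the empty sum when $m_i=-1$. By (9), the remaining terms contribute at most $C\sqrt q\,\ell_{m_i}$. Thus (8) gives

$$w_i\|TZ(y_i)-b_i\|^2\le Cq^3\sqrt{dw_i}.$$

Finally, (8) and (9) give

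$$\|T\|_{\rm HS}^2\le C\sum_j\frac{d}{\beta^2\ell_j^4}\,q^3\ell_j^2\,\#\{i:m_i\ge j\}\le\frac{Cq^3}{\beta^2}\sum_{i:\,m_i\ge0}\frac d{\ell_{m_i}^2}\le\frac{Cq^3}{\beta^2}\sum_i\sqrt{dw_i}.\qquad\square$$

### 3.2 The objective

Let $W$ be a $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries, and let $\theta\sim\mathcal N(0,I_d/d)$. Let $M$ be either the mask or zero; in the latter case put $\mathcal H:=\{0\}$. These three objects are independent. We call them **regular** if

$$\|W\|\le3,\qquad0.9\le\|\theta\|\le1.1,\qquad\|M\|_*\le1.$$

This has probability at least $0.99$, by Proposition 2 and standard Gaussian estimates.

Let $u$ and $z$ be the first two blocks of $d$ coordinates of $x$, and put $y:=z-Wu$. Let $\chi$ be a smooth radial cutoff with a fixed profile and values in $[0,1]$. It equals one for arguments of norm at most 1 and zero for arguments of norm at least 2. For $\rho\ge1$ define

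$$F(x):=A\sqrt{1+\|y\|^2}+\chi(y)\Big(M(y)-\frac{\theta^Tu}\rho\Big),$$

$$Q(x):=\frac{\|x\|^2}{2\rho^2}+A'(\|x\|-5\rho)_+^2,\qquad f(x):=Q(x)+\chi\Big(\frac x{10\rho}\Big)F(x).\tag{10}$$

The vector $\theta$ is visible only in the tube $\|y\|\le2$. The following result shows that minimizing $f$ nevertheless determines it.

**Proposition 4** *There are absolute constants $A,A',L_0$ such that, for regular data, $f$ is $1/(2\rho^2)$-strongly convex and has an $L_0$-Lipschitz gradient. Its minimizer satisfies*

$$\|\widehat x\|<5\rho,\qquad\theta=(\widehat u+W^T\widehat z)/\rho.\tag{11}$$

*Proof* Let $\|x\|\le20\rho$, and consider a direction $\dot x$ with $\dot y=\dot z-W\dot u$. The second derivative of the second term of $F$ vanishes if $\|y\|>2$. Otherwise its absolute value is at most

$$C\big(\|\dot y\|^2+\|\dot y\|\|\dot u\|/\rho\big)\le C'\|\dot y\|^2+\|\dot u\|^2/(2\rho^2).$$

The first term of $F$ is convex, with second derivative at least $5^{-3/2}A\|\dot y\|^2$ when $\|y\|\le2$. For large $A\ge10$ we obtain $\nabla^2F\succeq-I/(2\rho^2)$. This proves strong convexity on $\|x\|\le10\rho$.

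On $\|x\|\le20\rho$ we also have $|F|\le C\rho$ and $\|\nabla F\|,\|\nabla^2F\|\le C$. So the Hessian of $f-Q$ has norm at most $C$ everywhere. The penalty in $Q$ is convex with a $2A'$-Lipschitz gradient, and its Hessian is at least $A'I$ for $\|x\|\ge10\rho$. A large $A'$ gives the first two claims.

For $t:=\|x\|/\rho\le5$,

$$f(x)-f(0)\ge A\big(\sqrt{1+\|y\|^2}-1\big)+t^2/2-1.1t-2.$$

This is positive if $t=5$ or $\|y\|\ge1$. By convexity, $\|\widehat x\|<5\rho$, and then $\|\widehat y\|<1$. Differentiating $f$ at $\widehat x$ along the directions $(\dot u,W\dot u)$ gives (11). □

### 3.3 Labels for the noise

We attach to each noise value a random **label**, conditionally on which its density is smooth. The solver does not see the labels.

**Proposition 5** *Unimodal noise $\xi$ has a label, which includes an interval $I$ and an integer $\nu$ independent of $I$, with the following properties.*

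*(i) Given $I$ alone, $\xi$ is uniform on $I$. Moreover, $\mathbf E|I|^{-1}\le1/(2\omega)$.*

*(ii) $\Pr(\nu>m)\le6/(m+1)$ for every integer $m\ge0$.*

*(iii) Given the label, $\xi$ has a log-concave density $e^{-\psi}\in C^2(\mathbb R)$, and $\mathbf E[\psi''(\xi)\mid\text{label}]\le(\nu+1)^2/|I|^2$.*

*Proof* Draw $(\xi,\tau)$ uniformly from the region under the density $p$, and put $I:=\{p>\tau\}$. The density of $\tau$ is $|I|$, which gives (i).

Let $t\in[0,1]$ be the relative position of $\xi$ in $I$. It is uniform and independent of $I$. Toss a coin with bias $t$ until at least three heads and three tails have appeared. The label consists of $I$ and the tosses, and $\nu$ is their number. The number of heads in $m$ tosses is uniform on $\{0,\dots,m\}$, which gives (ii).

Up to reflection, the conditional density of $t$ is proportional to $t^3(1-t)^k$ on $[0,1]$, where $k=\nu-3\ge3$. It is log-concave and $C^2$ on $\mathbb R$. Under it,

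$$\mathbf E\Big[\frac3{t^2}+\frac k{(1-t)^2}\Big]=(k+3)(k+4)\Big(\frac12+\frac1{k-1}\Big)\le(\nu+1)^2.\qquad\square$$

For Gaussian noise we may instead use an empty label, with $\psi''=\omega^{-2}$.

## 4 Bounds for arbitrary solvers

Run a deterministic solver on (10) with unimodal noise. Let $x_1,\dots,x_N$ be its queries and $Y_1,\dots,Y_N$ the answers. Put $x_0:=0$, and define $u_i,z_i,y_i$ as in Section 3.2.

We construct a subspace $V\subseteq\mathbb R^d$ that contains the directions in which the solver has learned $W$. Start with $V=\{0\}$, and let $P$ denote the orthogonal projection onto $V^\perp$. While some pair violates

$$\|P(u_i-u_k)\|\le4\|y_i-y_k\|\qquad(0\le i,k\le N),\tag{12}$$

enlarge $V$ by $u_i-u_k$ for the first such pair. On termination, (12) holds. The following result shows that $V$ stays small.

**Proposition 6** *Suppose that $\log(N+1)\le d/5$ and that one of the following holds, with $c$ small enough:*

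*(a) $N\log(2+\rho/\omega)\le cd^2$;*

*(b) $\rho^4\le d$ and $N\le cd^2\omega$;*

*(c) the noise is Gaussian, $M=0$, and $N\rho^2\le cd^3\omega^2$.*

*Then $\dim V\le d/50$ with probability at least $0.99$.*

*Proof* Let $\mathcal B$ be the event that the construction takes at least $m:=\lceil d/50\rceil$ steps. First consider any law $\mathbb Q$ under which $W$ has its usual distribution and is independent of the queries.

Fix the queries and a list of $m$ pairs with linearly independent differences $u_i-u_k$. Let $e_1,\dots,e_m$ be their Gram–Schmidt vectors. Given $We_1,\dots,We_{j-1}$, a violation at step $j$ puts $We_j$ within $1/4$ of a fixed point. By (4) and a union bound,

$$\mathbb Q(\mathcal B)\le(N+1)^{2m}e^{-0.9dm}\le e^{-d^2/100}.$$

For the true law $\mathbb P$, data processing for the Kullback–Leibler divergence gives

$$\mathbb P(\mathcal B)\le\frac{\operatorname{KL}(\mathbb P\|\mathbb Q)+\log2}{d^2/100}.$$

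It therefore suffices to find such a $\mathbb Q$ with $\operatorname{KL}(\mathbb P\|\mathbb Q)\le d^2/20000$.

For an interval $I$ and $b>0$, let $\pi_{I,b}$ have density $e^{-\operatorname{dist}(t,I)/b}/(|I|+2b)$. Direct integration gives

$$\operatorname{KL}\big(\operatorname{Unif}(I+e)\,\|\,\pi_{I,b}\big)\le\log\Big(1+\frac{2b}{|I|}\Big)+\min\Big\{\frac{|e|}b,\frac{e^2}{2b|I|}\Big\}.\tag{13}$$

In cases (a) and (b), the data $W,\theta,M$ and the intervals $I_i$ of Proposition 5 have the same law under $\mathbb P$ and $\mathbb Q$.

**Case (a).** Under $\mathbb Q$, answer with $Q(x_i)$ plus noise of law $\pi_{I_i,\rho}$. We have $\mathbf E\sup_x|f-Q|\le C\rho$. The chain rule, (13), and Jensen's inequality give

$$\operatorname{KL}(\mathbb P\|\mathbb Q)\le N\big(\log(1+\rho/\omega)+C\big).$$

**Case (b).** Let $\widetilde W$ be a copy of $W$ independent of everything else, and put $\gamma:=200$. Adjoin the variable $W':=W+\gamma\widetilde W$ under $\mathbb P$, and $W':=\gamma\widetilde W$ under $\mathbb Q$. This contributes $d^2/(2\gamma^2)$ to the divergence. Under $\mathbb Q$, answer with $f^\sharp(x_i)$ plus noise of law $\pi_{I_i,1}$, where

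$$f^\sharp(x):=Q(x)+\chi\Big(\frac x{10\rho}\Big)A\sqrt{1+a(x)_+},\qquad a(x):=\|z-W'u\|^2-\gamma^2\|u\|^2.$$

Under $\mathbb P$, the queries and $W$ are independent of $\widetilde W$. Averaging over $\widetilde W$ gives

$$\mathbf E_{\widetilde W}\big(a(x_i)-\|y_i\|^2\big)^2=\big(4\gamma^2\|y_i\|^2\|u_i\|^2+2\gamma^4\|u_i\|^4\big)/d.$$

Also,

$$\big|\sqrt{1+a_+}-\sqrt{1+\|y\|^2}\big|\le\frac{|a-\|y\|^2|}{\sqrt{1+\|y\|^2}}.$$

Only queries with $\|x_i\|\le20\rho$ matter. For these, the second term of $F$ is bounded by $\|M\|_*+20\|\theta\|$. Since $\rho^4\le d$, we obtain $\mathbf E(f(x_i)-f^\sharp(x_i))^2\le C$. The interval $I_i$ is independent of this difference, so (13) gives

$$\operatorname{KL}(\mathbb P\|\mathbb Q)\le d^2/80000+CN/\omega.$$

**Case (c).** Let $\mathbb Q$ be the product of the laws of $W$ and $(\theta,Y)$. We use Efroimovich's argument [7]. For fixed $\theta$ and $Y$, apply the Gaussian logarithmic Sobolev inequality [5] to the likelihood $\mathcal L(W)$:

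$$\operatorname{Ent}_W\mathcal L\le\frac1{2d}\,\mathbf E_W\frac{\|\nabla_W\mathcal L\|_{\rm HS}^2}{\mathcal L}.$$

The score $\nabla_W\log\mathcal L=\omega^{-2}\sum_i\xi_i\nabla_Wf(x_i)$ is a sum of martingale differences. Moreover, $\|\nabla_Wf\|_{\rm HS}\le C\rho(1+\|\theta\|)$. Integrating over $Y$ and $\theta$ gives

$$\operatorname{KL}(\mathbb P\|\mathbb Q)\le CN\rho^2/(d\omega^2).$$

In each case, a small $c$ gives the required bound. □

Let $\mathcal G$ be the $\sigma$-field generated by $W$, the labels, and the answers. Let $e^{-\psi_i}$ be the density of $\xi_i$ given its label. Define the $\mathcal G$-measurable quantities

$$\chi_i:=\chi\Big(\frac{x_i}{10\rho}\Big)\chi(y_i),\qquad w_i:=\chi_i^2\,\mathbf E[\psi_i''(\xi_i)\mid\mathcal G],\qquad b_i:=Pu_i.$$

If $w_i>0$, then $\|y_i\|\le2$, and (12) with $k=0$ gives $\|b_i\|\le8$. Let $\mathcal E$ be the infimum over $T$ of the left side of (5). The next result shows that $\theta$ remains unknown when $\dim V$ and $\mathcal E$ are small.

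**Proposition 7** *With $m:=d-\dim V$, if $m\ge1$ then almost surely*

$$\operatorname{tr}\operatorname{Cov}(\theta\mid\mathcal G)\ge\frac{m^2}{md+\mathcal E/\rho^2}.$$

*Proof* Once the answers are fixed, so are the queries. By Bayes' formula, the conditional law of $(\theta,M)$ is its prior law weighted by $\prod_ie^{-\psi_i(Y_i-f(x_i))}$.

This weight depends on $M$ only through the values $M(y_i)$. Represent them as $\langle\zeta,Z(y_i)\rangle$, where $\zeta$ is a priori standard Gaussian on the span $\mathcal H_0$ of the $Z(y_i)$. The conditional density of $(\theta,\zeta)$ is then

$$\pi\propto\exp\Big(-\frac d2\|\theta\|^2-\frac12\|\zeta\|^2-\sum_i\psi_i\Big(Y_i'-\chi_i\big(\langle\zeta,Z(y_i)\rangle-\theta^Tu_i/\rho\big)\Big)\Big),$$

where the $Y_i'$ are $\mathcal G$-measurable. This density is $C^2$, and it and its first two derivatives have Gaussian decay. These derivatives vanish wherever $\pi$ does.

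Let $\partial$ denote differentiation along $(v,\eta)$, where $v\in V^\perp$ is a unit vector and $\eta\in\mathcal H_0$. Since $\int\partial^2\pi=0$ and $v^Tu_i=v^Tb_i$,

$$J(v,\eta):=\int\frac{(\partial\pi)^2}\pi=-\int\pi\,\partial^2\log\pi=d+\|\eta\|^2+\sum_iw_i\Big(\langle\eta,Z(y_i)\rangle-\frac{v^Tb_i}\rho\Big)^2.$$

Integration by parts gives $\int(v^T\theta-a)\,\partial\pi=-1$ for every constant $a$. By Cauchy–Schwarz,

$$\operatorname{Var}(v^T\theta\mid\mathcal G)\ge1/J(v,\eta).$$

Take an orthonormal basis $v_1,\dots,v_m$ of $V^\perp$. Given $T$, let $\eta_l$ be the projection of $T^*v_l/\rho$ onto $\mathcal H_0$. Then

$$\sum_lJ(v_l,\eta_l)\le md+\rho^{-2}\Big(\|T\|_{\rm HS}^2+\sum_iw_i\|TZ(y_i)-b_i\|^2\Big).$$

Apply $\sum_lJ_l^{-1}\ge m^2/\sum_lJ_l$ and take the infimum over $T$. □

We can now prove the main result.

**Theorem 2** *There are absolute constants $c,C$ such that the following holds for $n,K\ge C$ and $s\le e^{n/50}$.*

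*(i) For unimodal noise, in particular for uniform and Gaussian noise,*

$$N_\varepsilon\ge\Lambda^{-C}\min\big\{Kns,\ n^2+n^{3/2}s\big\}.$$

*(ii) For Gaussian noise,*

$$N_\varepsilon\ge c\,\min\big\{Kns^2,\ n^2/\Lambda+n^{3/2}s^2\big\}.$$

*Proof* **Scaling.** Put $\alpha:=10^4\varepsilon$ and $\lambda^2:=L_0\alpha/L$. By Proposition 4, there is an absolute $c_0\in(0,1]$ such that $\alpha f(\cdot/\lambda)$ satisfies (A1) and (A2) whenever the data are regular and $1\le\rho^2\le c_0K$. We may thus work with (10), accuracy $10^{-4}$, and noise level $\omega=10^{-4}s/\sqrt n$.

Take a solver with budget $N=N_\varepsilon$. We may assume $s\ge1/(nK)$, since otherwise both claimed bounds are at most one. We may also assume $N\le n^2+n^{3/2}(s+s^2)$. Then $\log(N+1)\le d/5$ and $\log(2+\rho/\omega)\le C\Lambda$.

**A successful solver estimates $\theta$.** Fix $\rho$, and choose whether $M$ is the mask or zero. Fix the solver's random seed so that the event $\mathcal S$ of regular data and success has probability at least $0.74$.

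On $\mathcal S$, strong convexity gives $\|x_{\rm out}-\widehat x\|\le0.02\rho$. By (11), the vector $(u_{\rm out}+W^Tz_{\rm out})/\rho$ is then within $0.1$ of $\theta$. Let $e$ be its normalization, with an arbitrary unit vector if it vanishes. Then $e$ is $\mathcal G$-measurable, and $e^T\theta\ge0.8$ on $\mathcal S$. For large $d$,

$$\mathbf E\,e^T\theta\ge0.8\cdot0.74-0.26-\mathbf E\big|\|\theta\|-1\big|\ge0.3.$$

Consequently,

$$\mathbf E\operatorname{tr}\operatorname{Cov}(\theta\mid\mathcal G)\le\mathbf E\|\theta-0.3e\|^2\le0.91.\tag{14}$$

Suppose that one of (a)–(c) in Proposition 6 holds and that

$$\Pr(\mathcal E\le0.01\rho^2d^2)\ge0.98.\tag{15}$$

Then, with probability at least $0.97$, Proposition 7 bounds the conditional trace below by $0.98^2/0.99>0.97$. This contradicts (14). **Thus (15) is incompatible with each of (a)–(c).**

**Proof of (i).** Use the mask with $q:=\lceil3\Lambda\rceil$ and the labels of Proposition 5. We claim that (15) holds if

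$$N\le q^{-C_1}\rho^2d^{3/2}\omega\tag{16}$$

for a large absolute constant $C_1$.

Under (16), we have $N\le Kns\le e^\Lambda$, so $N^2e^{-0.9q}\le\frac12$. By Jensen's inequality and Proposition 5(iii),

$$\mathbf E[\sqrt{w_i}\mid\text{labels}]\le(\nu_i+1)/|I_i|.$$

By Proposition 5(ii), all $\nu_i$ are at most $600N$ with probability at least $0.99$. Also, $\mathbf E\min\{\nu_i,600N\}\le Cq$. Since $\nu_i$ and $I_i$ are independent, Markov's inequality shows that

$$\sum_i\sqrt{w_i}\le CqN/\omega$$

with probability at least $0.98$.

On this event, (16) gives $\sqrt{w_i}\le Kn^{3/2}\le e^q$, so $w_i\le q^{4q}$. By (12), Proposition 3 applies to the indices with $w_i>0$. It yields

$$\mathcal E\le q^C\sqrt d\,N/\omega\le0.01\rho^2d^2,$$

which proves the claim.

First choose $\rho^2=\min\{c_0K,\sqrt d\}$. Then (16) also implies (b), so (16) must fail. Hence

$$N\ge\Lambda^{-C}\min\{Kns,n^{3/2}s\}.$$

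Next choose $\rho^2=c_0K$. Either (16) or (a) must fail, so

$$N\ge\Lambda^{-C}\min\{Kns,n^2\}.$$

The larger of these two bounds gives (i).

**Proof of (ii).** Use $M=0$ and empty labels. Then $w_i\le\omega^{-2}$, so $\mathcal E\le64N/\omega^2$. Thus (15) holds if

$$N\le c\rho^2d^2\omega^2.\tag{17}$$

For $\rho^2=\min\{c_0K,\sqrt d\}$, condition (17) implies (c). Hence $N\ge c\min\{Kns^2,n^{3/2}s^2\}$. For $\rho^2=c_0K$, either (17) or (a) must fail. Hence $N\ge c\min\{Kns^2,n^2/\Lambda\}$. The larger bound gives (ii). □

## 5 Recommendation

**Corollary 1** *Let the noise be uniform or Gaussian, and let $U$ be given by (2). Suppose that $n,K\ge C$, $s\le e^{n/50}$, and $U\ge N_0$. If $K\le\sqrt n$ or $U\le n^2$, then*

$$\Lambda^{-C}U\le N_\varepsilon\le CU.$$

*If the noise is Gaussian, $s\ge1$, and $K\le\sqrt n$, then $cU\le N_\varepsilon\le CU$.*

*Proof* The upper bounds are Theorem 1. For the lower bounds, use Theorem 2(i) if the noise is uniform or $s<1$, and Theorem 2(ii) otherwise. If $K\le\sqrt n$, the minimum in Theorem 2 is its first entry. If $U\le n^2$, it is within a factor $\Lambda$ of its first entry. □

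In the convex case, this gives the following orders of complexity. The last two rows are optimal up to polylogarithmic factors under the hypotheses of Corollary 1. For the first row we prove only the upper bound; see [6] for lower bounds without noise.

| Noise level | Uniform noise | Gaussian noise |
|---|---|---|
| $\omega\le\varepsilon/\sqrt{nK}$ | $n\sqrt{LR^2/\varepsilon}$ | $n\sqrt{LR^2/\varepsilon}$ |
| $\varepsilon/\sqrt{nK}\le\omega\le\varepsilon/\sqrt n$ | $n^{3/2}\omega LR^2/\varepsilon^2$ | $n^{3/2}\omega LR^2/\varepsilon^2$ |
| $\omega\ge\varepsilon/\sqrt n$ | $n^{3/2}\omega LR^2/\varepsilon^2$ | $n^2\omega^2LR^2/\varepsilon^3$ |

Under those hypotheses, we draw three conclusions about worst-case performance.

• Quadratic models, subspace models, and covariance adaptation cannot improve on the method of Section 2 by more than a polylogarithmic factor. For uniform noise with $s>1$, that method repeats each evaluation and keeps the smallest answer.

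• The cost is linear in $K$. The accelerated dependence $\sqrt K$ is lost for every solver, even under uniform noise.

• At high noise, uniform noise is easier than Gaussian noise by a factor of about $\omega\sqrt n/\varepsilon$. Benchmarks with the two laws therefore test problems of different complexity.

Some restriction relating $K$ to $n$ is necessary in the Gaussian case, by [2]. We do not determine the complexity when both $K>\sqrt n$ and $U>n^2$, and we have not optimized the power of $\Lambda$.
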